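\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,enumitem}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{rmk}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\Reg}{\mathsf{Reg}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{Polynomial-Time Optimal Algorithms for Latent Bandits\\ with Low-Rank Structure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study bandits with $N$ users, $M$ arms and $T$ rounds in which the matrix of mean rewards has rank $r$ and both of its factors are unknown. Efficient algorithms with the optimal regret $\Ot(\sqrt{(M+N)T})$ were known for rank one and for clustered users. For general rank, the best $\sqrt T$ guarantee of an efficient algorithm was $\Ot((M+N)^{3/4}\sqrt T)$, even for incoherent and well-conditioned matrices. We give a polynomial-time algorithm with optimal regret for all such matrices of fixed rank. If the arms have known features in $\R^d$, then $d$ replaces $M$ in the bound. We then drop every assumption except the rank. A second algorithm, which runs in polynomial time for each fixed $r$, has regret $\Ot(\sqrt{(rN+d^{r+6})T})$. This is optimal once users are numerous. Finally, we prove a computational barrier. Assuming subexponential hardness of learning parity with noise, no algorithm that runs in polynomial time for all ranks can replace $d^{r+6}$ by a polynomial in $d$, although an exponential-time algorithm can.
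\end{abstract}

\section{INTRODUCTION}

A recommender meets each user too rarely to learn that user's preferences in isolation. It has to pool feedback across users, and the usual justification for pooling is that the user--item reward matrix has low rank. In the bandit version of this problem, a random user arrives in each round, the learner picks an arm, and it observes a noisy copy of the corresponding matrix entry.

Pal, Suggala, Shanmugam and Jain \cite{pal} solved the case of clustered users, a model due to Maillard and Mannor \cite{mm}. Under incoherence, a bounded condition number and a further condition on column subsets, their efficient algorithm has regret $\Ot(\sqrt{(M+N)T})$. Jain and Pal \cite{jp} had earlier solved rank one. Both papers leave general rank open. Their methods rely on the fact that the near-optimal entries lie in a few sub-matrices, which can be completed separately. In a general low-rank matrix every user may have a different set of near-optimal arms, and such sub-matrices need not exist.

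It helps to ask what is possible when one factor is revealed. Given the arm factors, each user faces an $r$-dimensional linear bandit, and the total regret is $\Ot(\sqrt{rNT})$. Given the user factors, we have one linear contextual bandit of dimension $rM$, with regret $\Ot(\sqrt{rMT})$. The question is whether a polynomial-time learner that knows neither factor can match the sum of these rates.

We answer this question positively under the standard assumptions of matrix completion. We allow the arms to have known features in $\R^d$; the model of \cite{pal} is the case $d=M$. Our algorithm CROSS has regret
\[
\Ot\big(\chi r\sqrt{(N+d)T}\big),
\]
where $\chi$ is at most the product of rank, incoherence and condition number (Theorem~\ref{thm:cross}). It needs no clusters and no condition on column subsets. CROSS linearizes the problem around rough estimates of the factors. Its main idea is that a second, independent estimate makes the linearization error average out like noise, on any set of entries that the learner needs to explore.

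We also consider matrices with arbitrary conditioning. Here a component can be too weak to estimate from the affordable amount of uniform exploration and still decide which arm is best. Our algorithm WEDGE never estimates the factors. It works in the $r$-th exterior power of $\R^d$ and has regret $\Ot(\sqrt{(rN+d^{r+6})T})$ on every matrix of rank at most $r$ (Theorem~\ref{thm:wedge}). The strengths of the two algorithms cannot be combined. Under a cryptographic assumption, no polynomial-time learner achieves $\Ot(\mathrm{poly}(r)\sqrt{NT}+\mathrm{poly}(d)\sqrt T)$ on all instances (Theorem~\ref{thm:hard}), although this rate is statistically attainable (Proposition~\ref{prop:exp}).

\subsection{Other Related Work}

\noindent\textbf{Clustered and Low-Rank Bandits.} For $C$ clusters, Lee et al.\ \cite{lee} removed the matrix assumptions of \cite{pal}, and Lu and Zhang \cite{lz} obtained the sharp rate $\Ot(\sqrt{C(M+N)T})$. Both use the equality of rows within a cluster. Baby and Pal \cite{bp} assume that the arm factors lie in the convex hull of $r$ special arms. The closest work to Theorem~\ref{thm:cross} is by Jedra et al.\ \cite{jedra}. They obtain $\Ot(r^{5/4}(M+N)^{3/4}\sqrt T)$ for incoherent, well-conditioned matrices with $M\asymp N$, and leave $\Ot(\sqrt{\mathrm{poly}(r)(M+N)T})$ open. We use their linearization, which goes back to Jun et al.\ \cite{jun}.

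\smallskip\noindent\textbf{Multi-Task Linear Bandits.} With arm features, our model is a multi-task linear bandit with a shared representation. Yang et al.\ \cite{yang} and Cella et al.\ \cite{cella} assume well-spread random contexts or ellipsoidal arm sets. For general arm sets, Hu et al.\ \cite{hu} obtain $\Ot(\sqrt{drNT}+d\sqrt{rT})$ with an inefficient algorithm. Duong et al.\ study tasks presented one after another without a diversity assumption, first for ellipsoidal arm sets \cite{dwz} and then with a focus on efficiency \cite{dwz2}.

\smallskip\noindent\textbf{Sources of Techniques.} CROSS uses sample splitting and residual correction as in debiased estimation \cite{dml,xy}, and reward-independent sampling as in \cite{auer}. WEDGE uses inverse gap weighting \cite{al,sx,zhu}, products of independent per-task estimates \cite{kong}, and the Pauli bound for one-particle density matrices \cite{coleman}. Hazan et al.\ \cite{hlm} used a different lifting to learn from low-rank data without recovering the subspace. Our hardness proof combines LPN encryption \cite{grs} with interpolation on a window of likely values \cite{aw}.

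\section{PROBLEM FORMULATION}

\noindent\textbf{Notations:} We write $|v|$ for the Euclidean norm and $\|v\|_A^2=v^\top Av$. For a matrix, $\|A\|$, $\|A\|_F$ and $\|A\|_\infty$ are the operator, Frobenius and largest-entry norms, $\sigma_i(A)$ is the $i$-th singular value, and $A^+$ is the pseudoinverse. The average over users is $\E_u$. Put $L=\log(2NMT)$. The symbol $\lesssim$ hides absolute constants, and $\Ot$ also hides powers of $L$. ``With high probability'' (w.h.p.) means with failure probability at most $e^{-cL}$, where $c$ can be made as large as needed by enlarging the other constants.

\smallskip
There are $N$ users and a known set $\A$ of $M$ arms that spans $\R^d$. User $u$ has an unknown vector $\theta_u\in\R^d$, the $u$-th row of a matrix $\Theta$. The mean rewards are $P_{ua}=\langle\theta_u,a\rangle\in[-1,1]$. In round $t$, a user $u_t$ is drawn uniformly and independently. The learner sees $u_t$, plays $a_t\in\A$, and receives an independent reward $R_t\in\{-1,1\}$ with mean $P_{u_ta_t}$. The horizon $T$ is known, and
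\[
\Reg(T)=\E\sum_{t=1}^T\Big(\max_{a\in\A}P_{u_ta}-P_{u_ta_t}\Big).
\]
By Lemma~\ref{lem:design} below, we can fix a distribution $\nu$ on $\A$ and change coordinates so that
\begin{equation}\label{eq:norm}
\E_{a\sim\nu}\,aa^\top=I,\qquad |a|^2\le 2d\quad\text{for all }a\in\A .
\end{equation}
In the \emph{tabular} model of \cite{pal}, the arms are $\sqrt M e_1,\dots,\sqrt M e_M$, the distribution $\nu$ is uniform, and $\Theta=P/\sqrt M$. We consider two structures.

\smallskip\noindent\textbf{Well-Conditioned Low Rank (WC).} The matrix $\Theta$ has rank $r$. The learner knows $r$ and a number $s>0$ with $\sigma_r(\Theta)/\sqrt N\ge s$. We put $\chi=\|P\|_\infty/s$, which is at least $1$.

\smallskip\noindent\textbf{Arbitrary Low Rank (LR).} The matrix $\Theta$ has rank at most a known $r\le d$. Nothing else is assumed.

\begin{rmk}
A tabular $\mu$-incoherent matrix with condition number $\kappa$ satisfies $\|P\|_\infty\le\mu r\kappa\,\sigma_r(P)/\sqrt{MN}$. It is therefore WC with $\chi\le\mu r\kappa$. In particular, WC includes both the exact and the relaxed cluster settings analyzed in \cite{pal}.
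\end{rmk}

\begin{rmk}
Binary rewards are no restriction. Under $1$-sub-Gaussian noise, clip the reward to $[-K,K]$ with $K=O(\sqrt L)$, divide by $K$, and round randomly to $\pm1$. The result is within total variation $T^{-3}$ of a binary reward with mean $P_{ua}/K$. Our regret bounds thus change only by logarithmic factors.
\end{rmk}

Running times of our algorithms count arithmetic operations and standard matrix decompositions.

\section{PRELIMINARIES}

We use three published results.

\begin{lemma}[Approximate optimal design \cite{kh}]\label{lem:design}
Given a finite set $Z$ whose span has dimension $k$, one can compute in polynomial time a distribution on $Z$ whose second moment matrix $V$ has range $\mathrm{span}(Z)$ and satisfies $z^\top V^+z\le 2k$ for all $z\in Z$. We call it a \emph{design} for $Z$.
\end{lemma}

\begin{lemma}[Bernstein's inequality \cite{tropp}]\label{lem:bern}
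Let $Z_i$ be independent random matrices, with dimensions polynomial in $N$ and $M$. Suppose $\|Z_i\|\le b$, $\|\sum_i\E Z_iZ_i^\top\|\le v$ and $\|\sum_i\E Z_i^\top Z_i\|\le v$. Then w.h.p.\ $\|\sum_i(Z_i-\E Z_i)\|\lesssim\sqrt{vL}+bL$. For scalars and vectors one may take $v=\sum_i\E|Z_i|^2$.
\end{lemma}

\begin{lemma}[Elliptical potential \cite{aps}]\label{lem:pot}
Let $\varphi_t\in\R^k$ satisfy $|\varphi_t|\le b$, and let $\Lambda_t=\lambda I+\sum_{i\le t}\varphi_i\varphi_i^\top$. Then $\sum_{t\le n}\min\{1,\|\varphi_t\|^2_{\Lambda_{t-1}^{-1}}\}\le 2k\log(1+nb^2/\lambda)$.
\end{lemma}

We also use two consequences of the Chernoff bound. If $m\ge L$, the expected wait until every user has arrived $m$ times is $O(Nm)$; by symmetry, each user arrives $O(m)$ times in expectation during this wait. In $n\ge NL$ rounds, w.h.p.\ every user arrives $O(n/N)$ times.

\section{CROSS ALGORITHM FOR WC}

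\subsection{Algorithm and Proof Overview}

CROSS (Algorithm~\ref{alg:cross}) starts with a spectral warm-up, which produces test vectors $p_u,q_a\in\R^r$. These define
\begin{equation}\label{eq:targets}
\bar x_u=\E_{a\sim\nu}[P_{ua}q_a],\qquad \bar Y=\E_u[p_u\theta_u^\top],\qquad J=\E_u[p_u\bar x_u^\top].
\end{equation}
The warm-up has only constant accuracy, but the factorization $P_{ua}=\bar x_u^\top J^{-1}\bar Ya$ is exact. Both $\bar x_u$ and $\bar Y$ are linear in the rewards, so they have unbiased estimates. We call a pair of such estimates a \emph{sketch}.

To explain the rest, take $d=N$ and treat $r$ and $s$ as constants. A phase of length $n$ should estimate the entries still under consideration to accuracy $\epsilon=\sqrt{N/n}$. It can afford about $\epsilon n$ rounds of unrestricted exploration, which give a sketch of accuracy $\sqrt\epsilon$. Linearizing around this sketch gives a linear model with $O(N)$ parameters and entrywise error $\epsilon$. The difficulty is that least squares can amplify this error by $\sqrt N$.

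CROSS therefore takes two sketches. The first determines the linear features, the sampled entries and the regression weights. The second is taken afterwards and gives a baseline that is subtracted from the rewards. Every second-order error term now contains a factor that is centered and independent of the weights, so it averages out. For popular arms this averaging needs extra accuracy. The second sketch provides it by sampling arms in proportion to how often they were just played.

\begin{algorithm}[t]
\caption{CROSS (Cross-fitted Regression On Sketched Subspaces)}\label{alg:cross}
Set $k=r(N+d)$, $T_0=\lceil c_0krL/s^2\rceil$ and $\lambda=e^{-c_1L}$. Here $c_0,c_1,c_2$ are large constants.

\smallskip\textbf{Warm-up.} Play from $\nu$ for $T_0$ rounds. Let $\hat U,\hat W$ hold the top $r$ left and right singular vectors of $\hat Z=T_0^{-1}\sum_tR_t\sqrt N e_{u_t}a_t^\top$. Let $p_u$ and $q_a$ be the projections of $\sqrt N\hat U^\top e_u$ and $\hat W^\top a$ onto the ball of radius $1/s$. Set $\A_u=\A$ for every user.

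\smallskip\textbf{Phase $\ell=1,2,\dots$} Set $n=2^\ell T_0$, $m=\lceil(T_0+\sqrt{kn}/s)/N\rceil$ and $\tau=Nm$.
\begin{enumerate}[nosep]
\item Take $(x',Y')=\textsc{Sketch}(\nu)$. Set $\hat K=(\E_up_ux_u'^\top)^+$ and $\varphi(u,a)=(x'_u\otimes a,\ e_u\otimes Y'a)\in\R^k$.
\item Set $\Lambda=\lambda I$. In each of $n$ \emph{main rounds}, play $a_t\in\arg\max_{a\in\A_{u_t}}\|\varphi(u_t,a)\|_{\Lambda^{-1}}$ and add $\varphi_t\varphi_t^\top$ to $\Lambda$, where $\varphi_t=\varphi(u_t,a_t)$.
\item Let $\pi$ be the equal mixture of $\nu$ and the empirical distribution of these $n$ arms. Take $(x'',Y'')=\textsc{Sketch}(\pi)$ and set $P^0_{ua}=x_u''^\top\hat KY''a$.
\item Summing over the main rounds, set
\[
\hat P_{ua}=P^0_{ua}+\varphi(u,a)^\top\Lambda^{-1}\sum_t\varphi_t\,(R_t-P^0_{u_ta_t}),\qquad
\mathrm{rad}_{ua}=c_2L\Big(\|\varphi(u,a)\|_{\Lambda^{-1}}+\sqrt{k/n}\Big).
\]
Keep $a$ in $\A_u$ if $\hat P_{ua}+\mathrm{rad}_{ua}\ge\max_{a'\in\A_u}(\hat P_{ua'}-\mathrm{rad}_{ua'})$.
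\end{enumerate}

\smallskip\textsc{Sketch}$(\pi)$: Play from $\nu$ until every user has arrived $m$ times. Let $x_u$ be the mean of $R_tq_{a_t}$ over the first $m$ visits of $u$. Then play from $\pi$ for $\tau$ further rounds and set $Y=\tau^{-1}\sum_tR_tp_{u_t}a_t^\top V_\pi^{-1}$, where $V_\pi=\E_\pi aa^\top$. Return $(x,Y)$.
\end{algorithm}

\subsection{Theoretical Guarantees}

\begin{lemma}\label{lem:conf}
Suppose $T\ge T_0$. W.h.p., $|\hat P_{ua}-P_{ua}|\le\mathrm{rad}_{ua}$ for all users and arms, in every phase with $n\le 2T$.
\end{lemma}

\begin{thm}\label{thm:cross}
In the WC setting, CROSS runs in time $\mathrm{poly}(N,M,T)$ and has
\[
\Reg(T)=\Ot\Big(\chi\sqrt{r(N+d)T}+\chi r^2(N+d)/s\Big).
\]
Moreover, $\Reg(T)=\Ot(\chi r\sqrt{(N+d)T})$ for every $T$.
\end{thm}

In the tabular model with bounded rank, incoherence and condition number, the regret is $\Ot(\sqrt{(M+N)T})$. This cannot be improved, even for $r=2$ and $\chi=O(1)$. Consider $P_{ua}=(v_a+z_uh_a)/4$, where $v_a\in[1,5/4]$ and the signs $h_a$ are balanced. Give half of the users balanced values $z_u=\pm1$, which ensures $\chi=O(1)$. If the other users have $z_u=0$, they face an $M$-armed bandit. If instead $v\equiv1$ and they have $z_u=\pm\sqrt{N/T}$, each faces a separate two-armed bandit. The standard lower bound argument \cite[Ch.~15]{ls} gives $\Omega(\sqrt{(M+N)T})$ for $T\ge M+N$.

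\section{WEDGE ALGORITHM FOR LR}

\subsection{Algorithm and Proof Overview}

The exterior power $\bigwedge^r\R^d$ has dimension $D=\binom dr$, with orthonormal basis $e_{i_1}\wedge\dots\wedge e_{i_r}$ for $i_1<\dots<i_r$. For $v\in\R^d$, let $E_v$ be the linear map $\psi\mapsto v\wedge\psi$. For a $d\times d$ matrix $S$, let $S^\wedge$ be the map $v_1\wedge\dots\wedge v_r\mapsto Sv_1\wedge\dots\wedge Sv_r$.

Let $\psi^\star$ be the wedge product of an orthonormal basis of an $r$-dimensional space containing all the $\theta_u$. Then $\theta_u\wedge\psi^\star=0$ for every user, and these equations are linear in $\psi^\star$. Their other solutions need not represent any subspace. The next lemma shows that this does not matter, because every positive semidefinite combination of solutions still supplies a subspace of dimension at most $2r$.

\begin{lemma}\label{lem:pauli}
Let $\varrho\succeq0$ be an operator of trace one on $\bigwedge^r\R^d$. Define a symmetric matrix $\Gamma(\varrho)$ by $v^\top\Gamma(\varrho)v=\tr(E_v\varrho E_v^\top)$. Let $U(\varrho)$ be the span of its eigenvectors with eigenvalue below $1/2$. Then $0\preceq\Gamma(\varrho)\preceq I$, $\dim U(\varrho)\le2r$, and $\dist(v,U(\varrho))^2\le2v^\top\Gamma(\varrho)v$ for all $v$.
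\end{lemma}

Each user can afford to explore different arms, and so has its own geometry, described by a matrix $S_u$. WEDGE (Algorithm~\ref{alg:wedge}) maintains one shared operator $X^{-1}$, moves it into the geometry of user $u$, and applies Lemma~\ref{lem:pauli} there. Different users may receive different subspaces. When a subspace misses its user's parameter, $\log\det X$ grows in expectation. It cannot grow for long, because $X$ has essentially no drift in the direction $\psi^\star$.

\begin{algorithm}[t]
\caption{WEDGE}\label{alg:wedge}
Set $b=c_3\sqrt d\,L$, $Q=\lceil c_4(rL+db^4\sqrt{DrL/N})\rceil$ and $\eta=\min\{1/2,\sqrt{DrL/N}\}$, with large constants $c_3,c_4$. Initialize $\hat P=0$.

\smallskip\textbf{Phase $\ell=1,2,\dots$} Set $\epsilon=2^{1-\ell}$ and $n=Q/\epsilon^2$. From the current $\hat P$, fix for this phase
\[
\hat g_u(a)=\max_{a'}\hat P_{ua'}-\hat P_{ua},\qquad \alpha_u(a)=\epsilon/(\epsilon+\hat g_u(a)).
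\]
A \emph{probe} of user $u$ from a distribution $q$ uses one visit of $u$ and draws $a\sim q$. With probability $\alpha_u(a)$, it plays $a$ and records $\tilde R$ equal to the reward. Otherwise it plays an arm with $\hat g_u=0$ and records $\tilde R=0$. Visits not needed for probes also play an arm with $\hat g_u=0$.
\begin{enumerate}[nosep]
\item Let $q_u$ be the equal mixture of $\nu$ and a design for $\{\sqrt{\alpha_u(a)}\,a\}$. Let $S_u=(n\,\E_{q_u}\alpha_u(a)aa^\top)^{1/2}$. For every user, collect three batches of $n$ probes from $q_u$. From batch $j$, form $z_u^j=S_u^{-1}\sum_i\tilde R_ia_i$.
\item Set $X=I_D$. For $u=1,\dots,N$:
\begin{enumerate}[nosep]
\item Put $W=S_u^\wedge$, $\tau=\tr(WX^{-1}W^\top)$, $\varrho=WX^{-1}W^\top/\tau$, $\Gamma=\Gamma(\varrho)$ and $U_u=U(\varrho)$.
\item Put $F(v)=\tau^{-1/2}E_vWX^{-1/2}$. Let $H$ be the symmetric part of $F(z_u^1)^\top F(z_u^2)/(\|z^3_u\|_\Gamma+2b)^2$. If $\|H\|_F\le1$, replace $X$ by $X^{1/2}(I+\eta H)X^{1/2}$.
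\end{enumerate}
\item For every user, let $f_a$ be the projection of $S_u^{-1}a$ onto $U_u$. Collect $n$ probes from a design for $\{\sqrt{\alpha_u(a)}f_a\}$, with second moment matrix $V$. Set $\tilde P_{ua}=f_a^\top V^+n^{-1}\sum_i\tilde R_if_{a_i}$.
\item Obtain the new $\hat P_{ua}$ by clipping $\tilde P_{ua}$ to the interval $\langle S_u^{-1}a,z_u^3\rangle\pm b|S_u^{-1}a|$ and then to $[-1,1]$.
\end{enumerate}
\end{algorithm}

\subsection{Theoretical Guarantees}

\begin{lemma}\label{lem:sub}
In every phase with $Nn\le4T$, conditionally on the earlier phases,
\[
\E\sum_{u=1}^N\min\{1,\dist(S_u\theta_u,U_u)^2\}\lesssim b^2\sqrt{DrLN}.
\]
\end{lemma}

\begin{thm}\label{thm:wedge}
In the LR setting, WEDGE runs in time $\mathrm{poly}(N,M,T,d^r)$ and has
\[
\Reg(T)=\Ot\Big(\sqrt{(rN+d^{r+6})T}\Big).
\]
\end{thm}

The term $\sqrt{rNT}$ is necessary already for $r$ clusters \cite{pal}. Hence WEDGE is optimal up to logarithms, including its dependence on the rank, when $N\ge d^{r+6}$.

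\subsubsection{Lower Bounds}

With unlimited computation, polynomially many users suffice.

\begin{prop}\label{prop:exp}
In the LR setting, an exponential-time variant of WEDGE has regret $\Ot(\sqrt{(rN+d^7)T})$.
\end{prop}

We show that efficient learners cannot match this. A sample of learning parity with noise (LPN), with a uniform secret $w\in\{0,1\}^n$, is a pair $(x,\langle w,x\rangle+e\bmod2)$. Here $x\in\{0,1\}^n$ is uniform and $e\sim\mathrm{Bernoulli}(1/8)$.

\begin{assumption}[Subexponential LPN]\label{as:lpn}
For some $\gamma\in(0,1/2)$, no randomized algorithm running in time $2^{n^{1/2+\gamma}}$ distinguishes LPN samples from uniform samples with advantage $1/2$ for all large $n$.
\end{assumption}

Assumptions of this strength are used in cryptography \cite{yz}. The attack of Blum, Kalai and Wasserman \cite{bkw} takes time $2^{O(n/\log n)}$.

\begin{thm}\label{thm:hard}
Under Assumption~\ref{as:lpn}, there is $c>0$ with the following property. Consider any learner running in time polynomial in $N$, $T$ and the bit length of the arm set. For infinitely many $N$, there is an LR instance with $r=O(\log N)$, $d=N^{o(1)}$ and $M,T\le N^{O(1)}$ on which
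\[
\Reg(T)\ge2^{(\log N)^c}\sqrt{NT}.
\]
In particular, no such learner guarantees regret $\Ot(\mathrm{poly}(r)\sqrt{NT}+\mathrm{poly}(d)\sqrt T)$.
\end{thm}

Thus the dependence on conditioning cannot be removed from Theorem~\ref{thm:cross}. The hard instances use arm features and have $M>N$, so they give no lower bound for the tabular rate $\sqrt{(M+N)T}$.

\section{CONCLUSION}

Under the standard assumptions of matrix completion, optimal regret is attainable in polynomial time for every fixed rank. This settles the general-rank problem raised in \cite{jp,pal} with an efficient algorithm. Without those assumptions, fixed rank remains tractable when users are numerous, while growing rank creates a gap between computation and statistics. We do not settle whether a polynomial-time learner can achieve $\Ot(\sqrt{(M+N)T})$ on ill-conditioned tabular matrices with $M\asymp N$. The best exponent of $d$ in Theorem~\ref{thm:wedge} is also open.

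\appendix

\paragraph{Organization:} Appendix~\ref{app:cross} analyzes CROSS. Appendix~\ref{app:wedge} analyzes WEDGE and its exponential-time variant. Appendix~\ref{app:hard} proves the hardness result. Both algorithms stop after $T$ rounds. In the analysis we let the last phase run to completion, which can only increase the regret.

\section{Proof of Theorem \ref{thm:cross}}\label{app:cross}

\subsection{The Warm-up and the Sketches}

\begin{lemma}\label{lem:warm}
We always have $\E_up_up_u^\top\preceq I$ and $\E_\nu q_aq_a^\top\preceq I$. W.h.p., the matrix $J$ in \eqref{eq:targets} has an inverse $K$ with $\|K\|\le4/s$, and $P_{ua}=\bar x_u^\top K\bar Ya$ for all $u,a$.
\end{lemma}

\begin{proof}
Before projection both second moments equal $I$, and projection multiplies each vector by a scalar in $[0,1]$. This proves the first claim.

Let $Z=\Theta/\sqrt N=U\Sigma W^\top$ be a rank-$r$ singular value decomposition. Put $x_u^\star=\sqrt NU^\top e_u$ and $y_a^\star=W^\top a$. Then $P_{ua}=x_u^{\star\top}\Sigma y_a^\star$, and both families have second moment $I$. Also $|\Sigma x_u^\star|^2=\E_\nu P_{ua}^2\le1$ and $|\Sigma y_a^\star|^2=\E_uP_{ua}^2\le1$. Hence $|x_u^\star|,|y^\star_a|\le1/s$.

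By \eqref{eq:norm}, $\E\hat Z=Z$. Lemma~\ref{lem:bern} applies with $v,b\lesssim(N+d)/T_0$ and gives $\|\hat Z-Z\|\le s/(8r)$. In particular $\sigma_r(\hat Z)\ge7s/8$. If $\hat\Sigma$ holds the top $r$ singular values of $\hat Z$, then
\[
(I-UU^\top)\hat U\hat\Sigma=(I-UU^\top)(\hat Z-Z)\hat W,
\]
so $\|(I-UU^\top)\hat U\|\le1/(7r)$. Aligning principal vectors gives an orthogonal matrix $O$ with $\|\hat U-UO^\top\|_F\le\sqrt{2r}/(7r)\le1/2$.

The vector $Ox_u^\star$ lies in the ball of radius $1/s$, so projection onto this ball does not increase the distance to it. Thus $\E_u|p_u-Ox^\star_u|^2\le1/4$. By Cauchy--Schwarz, $G=\E_up_ux_u^{\star\top}$ satisfies $\|G-O\|\le1/2$, and so $\|G^{-1}\|\le2$. In the same way, $H=\E_\nu q_ay_a^{\star\top}$ satisfies $\|H^{-1}\|\le2$. The remaining claims follow from $\bar x_u=H\Sigma x_u^\star$, $\bar Ya=G\Sigma y_a^\star$ and $J=G\Sigma H^\top$.
\end{proof}

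From now on we condition on a successful warm-up. Put $\delta=\sqrt{kL/\tau}$.

\begin{lemma}\label{lem:sketch}
Let $\pi\ge\nu/2$ and $(x,Y)=\textsc{Sketch}(\pi)$. Put $\xi_u=x_u-\bar x_u$ and $\zeta_a=(Y-\bar Y)a$. Given the past, $x$ and $Y$ are independent. For any fixed $v_1,\dots,v_N\in\R^r$ and $B\in\R^{r\times d}$, w.h.p.
\begin{align}
&\max_u|\xi_u|+\max_a|\zeta_a|\lesssim\delta, &&\|\E_up_ux_u^\top-J\|\lesssim\sqrt{rL/\tau},\label{eq:s1}\\
&\Big|\sum_u\langle\xi_u,v_u\rangle\Big|\lesssim\sqrt{\tfrac Lm\textstyle\sum_u|v_u|^2}, &&|\langle Y-\bar Y,B\rangle|\lesssim\sqrt{L/\tau}\,\|BV_\pi^{-1/2}\|_F.\label{eq:s2}
\end{align}
\end{lemma}

\begin{proof}
The two estimates use disjoint samples and are unbiased. We have $|p_u|\le\min\{\sqrt N,1/s\}$, $|q_a|\le1/s$ and $\|a\|^2_{V_\pi^{-1}}\le4d$. In these rounds the arm is independent of the user. With Lemma~\ref{lem:warm}, these facts give the following parameters for Lemma~\ref{lem:bern}:
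\[
\begin{array}{c|c|c}
\text{quantity}&v&b\\\hline
\xi_u&r/m&1/(sm)\\
\zeta_a&4rd/\tau&4d/(s\tau)\\
\E_up_ux_u^\top-J&r/\tau&\sqrt N/(s\tau)\\
\sum_u\langle\xi_u,v_u\rangle&\sum_u|v_u|^2/m&\max_u|v_u|/(sm)\\
\langle Y-\bar Y,B\rangle&\|BV_\pi^{-1/2}\|_F^2/\tau&2\sqrt d\,\|BV_\pi^{-1/2}\|_F/(s\tau)
\end{array}
\]
Since $\tau=Nm\ge(N+d)L/s^2$, we have $bL\lesssim\sqrt{vL}$ in every row.
\end{proof}

\subsection{Proof of Lemma \ref{lem:conf}}

Fix a phase and a pair $(u,a)$. Let $\xi',\zeta'$ and $\xi'',\zeta''$ be the errors of the two sketches, and put $\Delta=K-\hat K$. By \eqref{eq:s1} and $\tau\ge T_0$, the matrix inverted in Step 1 is within $s/8$ of $J$. Hence
\[
\|\hat K\|\le8/s,\qquad\|\Delta\|\lesssim s^{-2}\sqrt{rL/\tau}\lesssim1/s.
\]
By Lemma~\ref{lem:warm},
\[
P_{ua}-P^0_{ua}=\bar x_u^\top\Delta\bar Ya-\bar x_u^\top\hat K\zeta_a''-\xi_u''^\top\hat KY''a.
\]
Substitute $\bar x_u=x'_u-\xi'_u$, $\bar Ya=Y'a-\zeta_a'$ and $Y''a=Y'a+\zeta''_a-\zeta'_a$. This gives
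\begin{align*}
P_{ua}-P^0_{ua}&=x_u'^\top\big[\Delta\bar Y-\hat K(Y''-\bar Y)\big]a-\big[\xi_u'^\top\Delta+\xi_u''^\top\hat K\big]Y'a+\rho_{ua},\\
\rho_{ua}&=\underbrace{\xi_u'^\top\Delta\zeta_a'}_{\rho^{(1)}_{ua}}+\underbrace{\xi_u'^\top\hat K\zeta_a''}_{\rho^{(2)}_{ua}}-\underbrace{\xi_u''^\top\hat K(\zeta_a''-\zeta_a')}_{\rho^{(3)}_{ua}}.
\end{align*}
The two bracketed terms together equal $\langle\beta,\varphi(u,a)\rangle$, for one vector $\beta$ common to all pairs. Since $1/s\le\sqrt T$, we have $|\beta|\le e^{O(L)}$. So $\sqrt\lambda|\beta|\le1$ when $c_1$ is large.

Put $\omega=\|\varphi(u,a)\|_{\Lambda^{-1}}$ and $w_t=\varphi(u,a)^\top\Lambda^{-1}\varphi_t$. Then $\sum_tw_t^2\le\omega^2$, and
\begin{equation}\label{eq:err}
\hat P_{ua}-P_{ua}=\sum_tw_t(R_t-P_{u_ta_t})-\lambda\varphi(u,a)^\top\Lambda^{-1}\beta-\rho_{ua}+\sum_tw_t\rho_{u_ta_t}.
\end{equation}
The arms of Step 2 do not depend on the rewards of that step. By Hoeffding's inequality, the first term is $O(\sqrt L\,\omega)$. The second is at most $\omega$ in absolute value. Since $\tau\ge\sqrt{kn}/s$, the third satisfies $|\rho_{ua}|\lesssim\delta^2/s\le L\sqrt{k/n}$. We bound the last term in three parts.

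\emph{The part $\rho^{(1)}$.} This is of third order, and $\sum_t|w_t|\le\sqrt n\,\omega$ suffices:
\[
\Big|\sum_tw_t\rho^{(1)}_{u_ta_t}\Big|\lesssim\sqrt n\,\omega\,\frac{\delta^2}{s^2}\sqrt{\frac{rL}\tau}
=L\omega\cdot\frac{\sqrt{kn}}{s\tau}\cdot\frac{\sqrt{krL}}{s\sqrt\tau}\le L\omega .
\]

\emph{The part $\rho^{(2)}$.} The sum equals $\langle Y''-\bar Y,B\rangle$ with $B=\sum_tw_t\hat K^\top\xi'_{u_t}a_t^\top$. This matrix is determined before the second sketch. The choice of $\pi$ gives $\sum_ta_ta_t^\top\preceq2nV_\pi$, so
\[
\|BV_\pi^{-1/2}\|_F^2\le2n\sum_tw_t^2|\hat K^\top\xi'_{u_t}|^2\lesssim n\omega^2\delta^2/s^2.
\]
By \eqref{eq:s2}, the sum is $O(L\omega\sqrt{kn}/(s\tau))=O(L\omega)$.

\emph{The part $\rho^{(3)}$.} The sum equals $\sum_{i=1}^N\langle\xi_i'',v_i\rangle$ with $v_i=\sum_{t:u_t=i}w_t\hat K(\zeta''_{a_t}-\zeta'_{a_t})$. Given the history before the second sketch, these vectors depend only on $Y''$, which is independent of $\xi''$. Every user appears in $O(n/N)$ main rounds, so Cauchy--Schwarz gives $\sum_i|v_i|^2\lesssim(n/N)\omega^2\delta^2/s^2$. By \eqref{eq:s2} and $Nm=\tau$, this sum is also $O(L\omega)$.

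Insert these bounds into \eqref{eq:err} and take a union bound over users, arms and phases.\qed

\subsection{Bounding the Regret}

Every round costs at most $2\|P\|_\infty=2\chi s$. If $T<T_0$, the regret is at most $2\chi s\sqrt{TT_0}\le2\chi sT_0$, which proves both bounds. So assume $T\ge T_0$. At most $O(L)$ phases are started, and each has $n\le2T$.

The warm-up, all sketches and the main rounds of phase $1$ take $O(LT_0+\sqrt{kT}/s)$ rounds in expectation. They cost $O(\chi sLT_0+\chi\sqrt{kT})$.

For the other main rounds, fix a phase. Using its active sets, define
\[
h(u,\Lambda)=\min\Big\{1,\max_{a\in\A_u}\|\varphi(u,a)\|^2_{\Lambda^{-1}}\Big\}.
\]
Let $\Lambda_t$ be the matrix after $t$ main rounds. The function $h$ decreases in $\Lambda$, and $u_t$ is uniform and independent of $\Lambda_{t-1}$. Since $|\varphi|\le e^{O(L)}$, Lemma~\ref{lem:pot} gives
\[
n\,\E\big[\E_uh(u,\Lambda_n)\big]\le\E\sum_{t=1}^nh(u_t,\Lambda_{t-1})\lesssim kL.
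\]
On the event of Lemma~\ref{lem:conf}, no optimal arm is eliminated. Every arm that survives for user $u$ then has gap at most
\[
\min\Big\{2,\ 4\max_{a\in\A_u}\mathrm{rad}_{ua}\Big\}\lesssim L\Big(\sqrt{h(u,\Lambda_n)}+\sqrt{k/n}\Big).
\]
By Jensen's inequality, the $2n$ main rounds of the next phase cost $O(L^{3/2}\sqrt{kn})$ in expectation. Summing over phases,
\[
\Reg(T)\lesssim(L^{3/2}+\chi)\sqrt{kT}+\chi sLT_0.
\]
This is the first bound. The second follows from $T_0\le\sqrt{TT_0}$. All steps manipulate matrices of dimension polynomial in $N$ and $M$.\qed

\section{Proofs of Theorem \ref{thm:wedge} and Proposition \ref{prop:exp}}\label{app:wedge}

We prove that $\Reg(T)\lesssim\sqrt{QNT}$. This implies the theorem, because
\begin{equation}\label{eq:Q}
QN=\Ot\big(rN+d^3\sqrt{DrN}\big)=\Ot(rN+d^6D).
\end{equation}
We may assume $QN\le T$, as the claim is otherwise trivial. Every phase that is started then has $Nn\le4T$.

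\subsection{Proofs of Lemmas \ref{lem:pauli} and \ref{lem:sub}}

\begin{proof}[Proof of Lemma \ref{lem:pauli}]
The operator $E_{e_i}^\top E_{e_i}$ is the orthogonal projection onto the basis elements whose index set omits $i$. By rotation invariance, $\|E_v\|\le|v|$ for all $v$, so $0\preceq\Gamma\preceq I$. Also $\sum_iE_{e_i}^\top E_{e_i}=(d-r)I$, so $\tr(I-\Gamma)=r$. Hence at most $2r$ eigenvalues of $\Gamma$ are below $1/2$. All other eigenvalues are at least $1/2$, which gives the distance bound.
\end{proof}

Fix a phase, condition on the earlier phases, and put $\vartheta_u=S_u\theta_u$. Since $\hat g_u\le2$ and $\epsilon\le1$, we have $\alpha_u(a)\ge\epsilon/3$. Together with the choice of $q_u$, this gives
\begin{equation}\label{eq:geom}
n\alpha_u(a)\ge Q/3,\qquad n\alpha_u(a)|S_u^{-1}a|^2\le4d,\qquad\tfrac\epsilon6I\preceq S_u^2/n\preceq2dI.
\end{equation}
A probe satisfies $\E[\tilde R\mid a]=\alpha_u(a)P_{ua}$ and $\E[\tilde R^2\mid a]=\alpha_u(a)$. The vectors $z_u^j$ are therefore independent, with $\E z_u^j=\vartheta_u$. Each is a sum of $n$ independent terms of norm at most $\sqrt{12d}$, whose second moments sum to $d$. By Lemma~\ref{lem:bern},
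\begin{equation}\label{eq:z}
|z_u^j|^2\le12dn^2\ \text{ always},\qquad|z_u^j-\vartheta_u|\le b\ \text{ w.h.p.}
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:sub}]
If $\eta=1/2$, the right side is at least of order $N$ and there is nothing to prove. So let $\eta=\sqrt{DrL/N}$. Write $X_u$ for the value of $X$ before user $u$ is processed. It is positive definite and depends only on the data of earlier users. Let $\E'$ denote expectation given those data. Put $m_u=\|\vartheta_u\|^2_\Gamma$, with $\Gamma$ from Step 2(a). By Lemma~\ref{lem:pauli}, it suffices to bound $\E\sum_u\min\{1,m_u\}$.

The map $F$ is linear and $\|F(v)\|_F=\|v\|_\Gamma\le|v|$. Put $c=(\|z_u^3\|_\Gamma+2b)^2\ge1$. Independence of the three batches gives
\begin{equation}\label{eq:EH}
\E'H=\E'[1/c]\;F(\vartheta_u)^\top F(\vartheta_u).
\end{equation}
On the event in \eqref{eq:z}, both $\|z_u^1\|_\Gamma$ and $\|z_u^2\|_\Gamma$ are at most $\sqrt c$, so $\|H\|_F\le1$. Always $\|H\|_F\le12dn^2$ and $|\tr H|\le12dn^2$. The update actually used is $\bar H=H\,\mathbf 1\{\|H\|_F\le1\}$. For large $c_3$, it follows that
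\begin{equation}\label{eq:trunc}
\E'\|H-\bar H\|_F\le1/N,\qquad\E'|\tr H-\tr\bar H|\le1/N.
\end{equation}

\emph{Misfit increases the determinant.} We have $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, and hence
\[
\log\det X_{u+1}-\log\det X_u\ge\eta\tr\bar H-\eta^2.
\]
With probability at least $1/2$, we have $c\le(\sqrt{m_u}+3b)^2$. By \eqref{eq:EH},
\begin{equation}\label{eq:drift}
\E'\tr H=m_u\E'[1/c]\ge\frac{m_u}{2(\sqrt{m_u}+3b)^2}\ge\frac{\min\{1,m_u\}}{32b^2}.
\end{equation}
Summing over users and using \eqref{eq:trunc},
\begin{equation}\label{eq:low}
\E\log\det X_{N+1}\ge\frac\eta{32b^2}\,\E\sum_u\min\{1,m_u\}-\eta^2N-\eta.
\end{equation}

\emph{The true subspace limits the determinant.} Put $Z_u=\psi^{\star\top}X_u\psi^\star$ and $v=X_u^{1/2}\psi^\star$. The vector $S_u\theta_u$ lies in the subspace represented by $S_u^\wedge\psi^\star$. Therefore
\[
F(\vartheta_u)v=\tau^{-1/2}(S_u\theta_u)\wedge(S_u^\wedge\psi^\star)=0.
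\]
Now $Z_{u+1}=Z_u+\eta v^\top\bar Hv$ and $|v|^2=Z_u$. Equations \eqref{eq:EH} and \eqref{eq:trunc} give $\E'Z_{u+1}\le(1+1/N)Z_u$. Since $Z_1=1$, we get $\E Z_u\le e$ for all $u$.

The vector $\psi^\star$ has unit length, so $\tr X_u^{-1}\ge1/Z_u$. It follows that $\tau\ge\sigma_{\min}(W)^2/Z_u$. The singular values of $W$ are products of $r$ singular values of $S_u$. Thus \eqref{eq:geom} gives $\|W\|^2/\sigma_{\min}(W)^2\le(12d/\epsilon)^r$, and
\[
\|X_{u+1}-X_u\|\le\frac{|z_u^1||z_u^2|\,\|W\|^2}{\tau}\le12dn^2(12d/\epsilon)^rZ_u\le e^{O(rL)}Z_u.
\]
By Jensen's inequality,
\[
\E\log\det X_{N+1}\le D\log\E\|X_{N+1}\|\lesssim DrL.
\]
Comparing with \eqref{eq:low}, we obtain $\E\sum_u\min\{1,m_u\}\lesssim b^2(DrL/\eta+\eta N+1)\lesssim b^2\sqrt{DrLN}$.
\end{proof}

\subsection{From Subspaces to Regret}

For the estimate $\hat P$ computed at the end of a phase, define
\[
Q_u=n\max_{a\in\A}\alpha_u(a)(\hat P_{ua}-P_{ua})^2.
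\]

\begin{lemma}\label{lem:Qu}
Conditionally on the earlier phases, $\E[\E_uQ_u]\le Q$.
\end{lemma}

\begin{proof}
Fix $u$ and condition also on Steps 1 and 2. Write $\alpha=\alpha_u$, $\delta_u=\dist(\vartheta_u,U_u)$ and $e(a)=P_{ua}-\langle f_a,\vartheta_u\rangle$. Since $P_{ua}=\langle S_u^{-1}a,\vartheta_u\rangle$, equation \eqref{eq:geom} gives $\alpha(a)e(a)^2\le4d\delta_u^2/n$. The design of Step 3 satisfies $\alpha(a)f_a^\top V^+f_a\le4r$.

With $a'$ drawn from this design, the bias is
\[
\E\tilde P_{ua}-P_{ua}=f_a^\top V^+\E[\alpha(a')f_{a'}e(a')]-e(a).
\]
By Cauchy--Schwarz, $n\alpha(a)(\E\tilde P_{ua}-P_{ua})^2\lesssim rd\delta_u^2$.

The variable $\sqrt{n\alpha(a)}\,\tilde P_{ua}$ is a sum of independent terms whose second moments total at most $4r$. By \eqref{eq:geom}, each term is at most $4r/\sqrt{Q/3}$ in absolute value. Since $Q\ge rL$, Lemma~\ref{lem:bern} bounds its deviation by $O(\sqrt{rL})$. Thus, w.h.p.\ for all arms,
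\[
n\alpha(a)(\tilde P_{ua}-P_{ua})^2\lesssim rL+rd\delta_u^2.
\]
On the event in \eqref{eq:z}, both clipping intervals contain $P_{ua}$. Clipping then does not increase the error, and by \eqref{eq:geom} it ensures $Q_u\le16db^2$. Since $r\le b^2$, w.h.p.
\[
Q_u\lesssim rL+db^2\min\{1,\delta_u^2\}.
\]
Always $Q_u\le4n$, so the failure event contributes at most $1$ to the expectation. Lemma~\ref{lem:sub} finishes the proof for a large enough $c_4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:wedge}]
Let $P_u^\star=\max_aP_{ua}$ and $g_u(a)=P_u^\star-P_{ua}$. Let $\hat g^\ell_u$ be the estimated gaps after phase $\ell$, and put $\epsilon_\ell=2^{1-\ell}$. We construct random numbers $\beta_u^\ell\ge0$ such that
\begin{equation}\label{eq:ind}
|\hat g^\ell_u(a)-g_u(a)|\le\tfrac12g_u(a)+\beta_u^\ell\quad\text{for all }u,a,\qquad\E[\E_u\beta_u^\ell]\le12\epsilon_\ell.
\end{equation}
For $\ell=0$ take $\beta^0_u=2$. In phase $\ell$, the definition of $Q_u$ and the inequality $\sqrt{xy}\le x/16+4y$ give
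\[
|\hat P_{ua}-P_{ua}|\le\sqrt{(\epsilon_\ell+\hat g_u^{\ell-1}(a))\,\epsilon_\ell Q_u/Q}\le\tfrac3{32}g_u(a)+h_u,\qquad
h_u=\frac{\epsilon_\ell+\beta_u^{\ell-1}}{16}+\frac{4\epsilon_\ell Q_u}Q.
\]
It follows that $|\max_a\hat P_{ua}-P_u^\star|\le h_u$. So the first part of \eqref{eq:ind} holds with $\beta_u^\ell=2h_u$. By Lemma~\ref{lem:Qu}, $\E[\E_u\beta_u^\ell]\le(\frac18+3+8)\epsilon_\ell\le12\epsilon_\ell$, which completes the induction.

At any visit in phase $\ell$, the expected estimated gap of the played arm is at most $\max_a\alpha_u(a)\hat g_u^{\ell-1}(a)\le\epsilon_\ell$. By \eqref{eq:ind}, its expected true gap is at most $2\epsilon_\ell+2\beta_u^{\ell-1}$. Given the earlier phases, each user makes $O(n)$ visits in expectation. The phase therefore costs $O(Nn\epsilon_\ell)=O(N\sqrt{Qn})$. These costs grow geometrically and $Nn\le4T$, so their sum is $O(\sqrt{QNT})$. Step 2 uses matrices of dimension at most $dD$, which gives the running time.
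\end{proof}

\subsection{Proof of Proposition \ref{prop:exp}}

Only Step 2 and the value of $Q$ change. Take a finite family $\mathcal B$ of $r$-dimensional subspaces whose projections form a $1/(10dT^2)$-net in operator norm. A volume argument gives $\log|\mathcal B|\lesssim drL$. Since $|\theta_u|\le1$, equation \eqref{eq:geom} shows that some $B^\star\in\mathcal B$ has $\dist(\vartheta_u,S_uB^\star)^2\le1/N$ for all $u$.

For $B\in\mathcal B$, let $\Gamma$ be the projection onto $(S_uB)^\perp$ and let $m_u(B)=\|\vartheta_u\|_\Gamma^2$. Give $B$ the loss $(z_u^1)^\top\Gamma z_u^2/(\|z_u^3\|_\Gamma+2b)^2$, replaced by $0$ if it falls outside $[-1,1]$. As in \eqref{eq:trunc} and \eqref{eq:drift}, the expected loss lies between
\[
\frac{\min\{1,m_u(B)\}}{32b^2}-\frac1N\qquad\text{and}\qquad m_u(B)+\frac1N.
\]
Draw $B_u$ by exponential weights on the losses of users $1,\dots,u-1$, and set $U_u=S_uB_u$. The expected regret of exponential weights is $O(\sqrt{N\log|\mathcal B|})$, and the expected total loss of $B^\star$ is at most $2$. Hence Lemma~\ref{lem:sub} holds with $d$ in place of $D$. Make the same replacement in $Q$. The rest of the proof is unchanged, and \eqref{eq:Q} becomes $\Ot(rN+d^7)$.\qed

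\section{Proof of Theorem \ref{thm:hard}}\label{app:hard}

\subsection{Proof Overview}

The features of the arms encrypt each user's best arm. With probability at least $1/2$, a low-degree real polynomial in the key decrypts correctly, and such a polynomial is linear in the vector of monomials. With $O(\log N)$ independent encryptions, every user has one that decrypts correctly, so rank $O(\log N)$ suffices. A learner with small regret would reveal information about the encrypted messages.

\subsection{Detailed Proof}

\paragraph{Parameters.} Let $n$ be the LPN dimension. Put
\[
m=\lceil n^{\gamma/4}\rceil,\quad h=\lceil\sqrt n\log n\rceil,\quad N=2^{\lceil n^{1/2+\gamma/2}\rceil},\quad C=2\log_2N,\quad\epsilon=N^{-8},\quad T=\Big\lfloor\frac{N2^m}{100\epsilon^2}\Big\rfloor.
\]
Choose an odd $j=O(\log m)$ such that the majority of $j$ independent $\mathrm{Bernoulli}(1/8)$ bits equals $1$ with probability at most $1/(4m)$. Note that $n^{O(hmj)}=N^{o(1)}$.

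\paragraph{Encryption.} Give each user an independent uniform message $b_u\in\{0,1\}^m$. A \emph{block} for $u$ uses $j$ fresh samples for each message bit, and adds that bit modulo $2$ to their labels. Make $C$ blocks for every user.

Call a block \emph{good} if two conditions hold. First, each of its samples $x$ satisfies $|\langle w,x\rangle-n/4|\le h$, with the inner product taken over the integers. Second, for each message bit, fewer than half of its $j$ samples are noisy. With probability $1-o(1)$, the Hamming weight of $w$ is within $h$ of $n/2$. Given such a $w$, the blocks are independent. By Hoeffding's inequality and the choice of $j$, each is good with probability at least $1/2$. So, with probability $1-o(1)$, every user $u$ has a good block $c(u)$.

\paragraph{Polynomials.} Let $f$ be the polynomial of degree at most $2h$ that interpolates $z\bmod2$ at the integers $z$ with $|z-n/4|\le h$. For a sample $(x,y)$ in a good block, $y+(1-2y)f(\langle w,x\rangle)$ equals the message bit plus the noise bit modulo $2$.

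For $i\in\{0,1\}^m$, consider the Boolean function on $mj$ bits that tests whether the $m$ majorities spell $i$. Substitute the expressions above into its multilinear polynomial, and reduce using $w_l^2=w_l$. For block $c$ of user $u$, this gives a polynomial $p_{u,c,i}(w)$ of degree at most $2hmj$. It satisfies
\[
p_{u,c,i}(w)=\mathbf 1\{i=b_u\}\qquad\text{whenever the block is good.}
\]
Its coefficients are rational and can be computed from the block, without the key, in time $n^{O(hmj)}$. By the Lagrange formula, their absolute values sum to at most $n^{O(hmj)}\le N$.

\paragraph{The instance.} The arms are the pairs $(v,i)\in[N]\times\{0,1\}^m$. The feature vector of $(v,i)$ consists of $(1,v,v^2)$ followed by the coefficient vectors of $p_{v,1,i},\dots,p_{v,C,i}$. We restrict to the span of these vectors if necessary. Then $d=N^{o(1)}$.

The vector $\theta_u$ begins with $(-u^2,2u,-1)/(2N^2)$. In block $c(u)$ it holds $\epsilon$ times the monomials of $w$, and in the other blocks it is zero. The rank is at most $C+3$, and
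\[
P_{u,(v,i)}=-\frac{(u-v)^2}{2N^2}+\epsilon\,p_{v,c(u),i}(w)\in[-\tfrac34,\tfrac34].
\]
Call a pull by user $u$ a \emph{hit} if the arm is $(u,b_u)$, and \emph{foreign} if $v\ne u$. Hits are optimal. Every other pull costs at least $\epsilon$, and a foreign pull costs at least $1/(4N^2)$.

Suppose that, for all large $n$, a polynomial-time learner has regret at most $\epsilon T/10$ on every such instance. Let $\mathcal H$ be the event that there are at least $0.6T$ hits and at most $2\epsilon TN^2$ foreign pulls. By Markov's inequality, the total cost is at most $0.4\epsilon T$ with probability at least $3/4$. Hence $\Pr(\mathcal H)\ge3/4$.

\paragraph{The distinguisher.} Given samples, draw the messages and build the features as above. Run the learner on simulated rewards with means
\[
P'_{u,(v,i)}=-\frac{(u-v)^2}{2N^2}+\epsilon\,\mathbf 1\{(v,i)=(u,b_u)\},
\]
and accept if $\mathcal H$ occurs. This does not require the key. It takes time $N^{O(1)}\le2^{n^{1/2+\gamma}}$.

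\emph{LPN samples.} Condition on the key and on blocks for which every user has a good block. Then $P$ and $P'$ differ only on foreign pulls, and by at most $\epsilon N$. Stop the interaction once the number of foreign pulls exceeds $2\epsilon TN^2$. The stopped transcript determines $\mathcal H$. By the chain rule, the Kullback--Leibler divergence between its laws under $P$ and $P'$ is
\[
O(\epsilon TN^2\cdot\epsilon^2N^2)=O(\epsilon N^52^m)=o(1).
\]
By Pinsker's inequality, the distinguisher accepts with probability at least $3/4-o(1)$.

\emph{Uniform samples.} The features are now independent of the messages. Condition on the features and on the arrival sequence. With probability $1-o(1)$, every user $u$ arrives $n_u\le2T/N$ times. Fix $u$ and the other users' messages. Compare with the environment in which the bonus $\epsilon$ of user $u$ is removed.

In that environment the transcript is independent of $b_u$, so the expected number of pulls of $(u,b_u)$ by $u$ is at most $n_u2^{-m}$. Each such pull contributes at most $\epsilon^2$ to the divergence between the two environments. By the inequalities of Pinsker and Jensen, the expected fraction of hits among the visits of $u$ under $P'$ is at most
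\[
2^{-m}+\sqrt{n_u2^{-m}\epsilon^2/2}\le0.1+o(1).
\]
By Markov's inequality, the distinguisher accepts with probability at most $1/6+o(1)$.

The advantage exceeds $1/2$ for all large $n$, which contradicts Assumption~\ref{as:lpn}. So for infinitely many $n$, some instance has regret greater than $\epsilon T/10=\Omega(2^{m/2}\sqrt{NT})$. Since $m\ge(\log N)^{\gamma/4}$ for large $n$, the theorem holds with $c=\gamma/5$.\qed

\end{document}
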